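# ASYMPTOTIC PROPERTIES OF LOCALLY OPTIMAL MULTIVARIATE SAMPLE K-MEANS CLUSTERS

Claude

*Autonomous unpublished manuscript*

Key words and phrases: k-means clusters, Hartigan's method, local optima, cluster shapes, monotonicity formula, variable-cell histograms.

AMS 2020 subject classification: Primary 62H30; secondary 62G07, 60D05.

## ABSTRACT

N observations from a positive Lipschitz density on the unit cube, in a fixed dimension $d\ge2$, are partitioned into k clusters so that no transfer of a single observation lowers the within-clusters sum of squares. With probability tending to one, all such partitions have three properties.

1. For every k, each cell whose diameter exceeds $N^{-1/d}(\log N)^{d+2}$ has aspect ratio $O(\sqrt{\log N})$.
2. If k is at most $N^{d/(d+2)}$ divided by a suitable power of $\log N$, most observations lie in clusters of comparable diameter. The sum of squares is then within a factor $O((\log N)^{1-1/d})$ of the minimum over all partitions of no greater entropy.
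3. If $k\ge N^{1-2/d+\varepsilon}$, all cells shrink at a polynomial rate. If also $k\le N^{1-\varepsilon}$, the k-means histogram is consistent in $L^1$.

All three properties can fail for stationary partitions of the population. An approximation factor depending on k and N alone is not obtained.

## 1. INTRODUCTION

Let $x_1,\dots,x_N$ be independent observations from a distribution F on $Q=[0,1]^d$, where $d\ge2$ is fixed and the density f is positive and Lipschitz on Q. A partition into $k\ge2$ nonempty clusters, with sizes $n_j$ and means $z_j$, has sum of squares

$$WSS=\sum_{j=1}^kWSS_j,\qquad WSS_j=\sum_{x_i\text{ in cluster }j}|x_i-z_j|^2 .$$

It is *locally optimal* if WSS cannot be lowered by transferring one observation to another cluster and recomputing the means. These are the partitions sought by the algorithms of Hartigan (1975) and Hartigan and Wong (1979). The *cell* $V_j$ is the set of points of Q for which $z_j$ is a nearest mean.

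For $d=1$, a smooth positive density, and $k\to\infty$ with $k=o((N/\log N)^{1/3})$, Wong (1982) showed that every locally optimal partition resembles the population optimum. Its cell lengths are asymptotically proportional to $f^{-1/3}$, and its $WSS_j$ are asymptotically equal. He suggested using the cells as histogram bins, and left the multivariate case open.

In several dimensions much is known about *globally* optimal *population* partitions; see Gersho (1979), Zador (1982), Gruber (2004), and Graf, Luschgy and Pagès (2012). Lugosi and Nobel (1996) give conditions for consistency of data-dependent histograms, and verify their shrinking-cell condition for globally optimal sample clusters. Kanungo et al. (2004) prove approximation bounds for a different local search, which relocates whole centers.

For single transfers, Telgarsky and Vattani (2010) observed that local optimality leaves an empty gap between neighboring clusters. Lederman et al. (2026) show that the transfer criterion avoids bad fixed points of Lloyd's algorithm in high dimension. For fixed k and balanced clusters, Lyu, Xiao and Jia (2026) bound the number of observations near the cluster boundaries by uniform slab counts. These results do not describe the cells of an arbitrary local optimum as k grows.

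The univariate method cannot be carried over. It rests on the fact that each mean is nearly the centroid of its cell, and for $d\ge2$ this stationarity condition has very bad solutions. Under the uniform density, k equal parallel slabs satisfy it exactly. Yet their aspect ratio is of order k, their diameters exceed one, and their mean squared error exceeds $(d-1)/12$.

In this paper it is shown that the sample excludes such partitions. For a cluster of n points with length a and width h, the gap has thickness about $a^2/(hn)$. It would ordinarily contain about $(a/h)^2$ observations, whatever the value of n, so it cannot be empty when $a/h$ is much larger than $\sqrt{\log N}$. Theorem 1, in Section 2, proves this for every k and every cell of diameter at least $N^{-1/d}(\log N)^{d+2}$.

Theorem 2, in Section 3, is an order-of-magnitude counterpart of Wong's two theorems. It holds for k up to $N^{d/(d+2)}$, apart from logarithms, which is his exponent when $d=1$. It shows that most observations lie in clusters of comparable diameter, whose $WSS_j$ agree up to a power of $\log N$. It also shows that every local optimum is within a factor $C(\log N)^{1-1/d}$ of the best partition of no greater entropy.

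Theorem 3, in Section 4, shows that all cells shrink when $k\ge N^{1-2/d+\varepsilon}$. If also $k\le N^{1-\varepsilon}$, the histogram is consistent in $L^1$ whichever local optimum is used. In the plane this covers $N^\varepsilon\le k\le N^{1-\varepsilon}$. Theorems 2 and 3 both depend on a monotonicity formula for k-means partitions (Lemma 4). Section 5 describes what remains open.

## 2. ASYMPTOTIC SHAPES OF THE LOCALLY OPTIMAL CLUSTERS

Put $L=\log N$ and $\rho=(L/N)^{1/d}$. Let $a_j$ be the diameter of $V_j$, and let $h_j=\min_{i\ne j}|z_i-z_j|$. Write $|S|$ for volume, $B(y,s)$ for a closed ball, and $F_N$ for the empirical distribution. The positive constants c and C depend only on d and f, and may change from line to line. The sign $\asymp$ means equality up to such constants. Throughout, N is large, and the observations are distinct and interior to Q.

If $n_j\ge2$, transferring x from cluster j to cluster i changes WSS by $\frac{n_i}{n_i+1}|x-z_i|^2-\frac{n_j}{n_j-1}|x-z_j|^2$. Hence a locally optimal partition satisfies

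$$(1+1/n_i)(1+1/n_j)\,|x-z_j|^2\le|x-z_i|^2\qquad(x\text{ in cluster }j,\ i\ne j).\tag{2.1}$$

This is trivially true when $n_j=1$. It follows that the means are distinct, and that cluster j consists exactly of the observations in $V_j$.

Theorem 1 will follow by finding a polytope that (2.1) requires to be empty. Lemma 1 limits the volume of such a polytope, and Lemma 2 shows that a mean lies well inside its cell.

**Lemma 1:** With probability tending to one, for all $m\ge1$ and every intersection S of at most m half-spaces,

$$|F_N(S)-F(S)|\le C\{(F(S)\,mL/N)^{1/2}+mL/N\}.$$

**Proof:** Consider a class of sets with shatter coefficient $\Delta(\cdot)$. By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1), all its members satisfy $|F_N-F|\le\eta\max(F,F_N)^{1/2}$, except with probability at most $8\Delta(2N)e^{-N\eta^2/4}$. Here $\Delta(2N)\le(2N+1)^{(d+1)m}$. Take $\eta^2=CmL/N$ and sum over m. ∎

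All later arguments are deterministic, and apply to every locally optimal partition on the event of Lemma 1. On that event a polytope S with a bounded number of facets holds at most $C(N|S|+L)$ observations. It holds at least $cN|S|$ if $S\subset Q$ and $N|S|\ge CL$.

For each cell there are a point $y_0$ and a box E, symmetric about the origin, such that

$$y_0+4E\subset V_j\subset y_0+CE,\qquad|x-z_j|\ge ca_j\ \text{ for }x\in y_0+E.\tag{2.2}$$

Indeed, John's ellipsoid theorem gives a symmetric box with $y+E_0\subset V_j\subset y+CE_0$. Let v be a vertex of $E_0$. Take $y_0$ to be the farther from $z_j$ of the points $y\pm v/2$, and put $E=E_0/8$.

Call a cell *large* if $N|V_j|\ge C_1L$, where $C_1$ is a sufficiently large constant.

**Lemma 2:**

(i) Every cell has $n_j\le C(N|V_j|+L)$ and $\int_{V_j}|x-z_j|^2dx\asymp a_j^2|V_j|$.

(ii) A large cell has $n_j\asymp N|V_j|$ and $WSS_j\asymp n_ja_j^2$. Every affine function $\ell$ that is nonnegative on it satisfies $\max_{V_j}\ell\le C\ell(z_j)$. These constants do not depend on $C_1$.

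(iii) Every other cell has $a_j<a_*:=C_2\rho L$, where $C_2$ depends on $C_1$.

**Proof:** Part (i) follows from (2.2) and Lemma 1. In a large cell the box $y_0+E$ holds at least $cN|V_j|\ge cn_j$ observations, which gives the first two claims of (ii). For $x\in y_0+E$ and $x'\in V_j$, (2.2) gives $x-c(x'-x)\in V_j$. Therefore

$$\ell(x)\ge c\max_{V_j}\ell\qquad(x\in y_0+E).\tag{2.3}$$

Since $\ell(z_j)$ is the average of $\ell$ over the cluster, (ii) follows.

In (iii) we let the constants depend on $C_1$, so that $n_j\le CL$. Any $x\in V_j$ has more than $n_j$ observations within distance $e=C\rho$. One of them, say y, belongs to a cluster $i\ne j$. Put $t=|x-z_j|\le|x-z_i|$. If $t\ge2e$, then (2.1) applied to y gives $(1+1/n_j)(t-e)^2\le(t+e)^2$. Hence $t\le16n_je$. ∎

**Theorem 1:** Let f be positive and Lipschitz on $[0,1]^d$, $d\ge2$. With probability tending to one, for every $k\ge2$ and every locally optimal k-partition, each cell with $a_j\ge N^{-1/d}(\log N)^{d+2}$ satisfies

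$$V_j\supset B\big(z_j,\;c\,a_j/\sqrt{\log N}\big).$$

**Proof:** Put $A=C_3L^{1/2}$ with $C_3$ large. Call a cell *thin* if $a_j\ge a_*$ and $a_j\ge Ah_j$. The difficulty is that its gap might be spread over so many faces that Lemma 1 says nothing. Parts I and II show that this requires a still thinner neighbor. Part III considers an extremal cell.

[I] Let $V=V_j$ be thin, and hence large, and drop the index j. Put $\ell_i(x)=|x-z_i|^2-|x-z|^2$, which is affine and nonnegative on V. Apply Lemma 2(ii) to the $\ell_i$ of the nearest other mean. It shows that V has width at most $Ch$ in some unit direction e.

Choose $y_1\in Q$ so that $w=y_1-y_0$ has $|w\cdot e|\ge1/2$, and put $\lambda=\max\{s:sw\in E\}$. Then $\lambda\le Ch=o(1)$. By (2.2), the ray from $x\in y_0+E$ in direction w leaves V at a point $x^*=x+s(x)w$ with $3\lambda\le s(x)\le C\lambda$. For $0\le s\le1/2$,

$$x+sw=(1-s)\Big(y_0+\frac{x-y_0}{1-s}\Big)+sy_1\in Q.$$

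So the ray leaves V through a bisector. That is, for some i we have $\ell_i(x^*)=0$, with $\ell_i$ strictly decreasing along w. Let I be the set of indices arising in this way.

For such x and i, (2.3) gives

$$c|z_i-z|^2=c\,\ell_i(z)\le\ell_i(x)\le2|z_i-z|\,|x-x^*|.$$

Thus $|z_i-z|\le Ch$. Also, the segment $[x,x^*]$ stays at distance at least $ca-Ch\ge c_1a$ from z, for a constant $c_1\le1$. Since $x^*\in V_i$ and $|x^*-z_i|=|x^*-z|$, we have $a_i\ge c_1a$.

[II] We claim that $h_i\le c_1^2h/2$ for some $i\in I$. Suppose not. Then a packing argument bounds the size of I by a constant.

The exit points $x^*$ are exactly the points of the tube $y_0+E+\mathbb Rw$ at which $\min_{i\in I}\ell_i=0$. They therefore form a bounded number of flat polytopes $T_i\subset\{\ell_i=0\}$, each with a bounded number of facets. The cross-section of the tube has area at least $|E|/(2\lambda|w|)$, and some $T_i$ projects onto a fixed fraction of it. For this i put

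$$S=T_i-[0,t]w,\qquad t=\min\{\lambda,\ c_2a^2/(hn)\}.$$

The prism S is contained in the union of the segments $[x,x^*]$, and hence in V. If $c_2$ is small, every $y\in S$ satisfies $\ell_i(y)\le Cht<|y-z|^2/n$. By (2.1), S contains no observation.

On the other hand, since $\lambda\le Ch$ and $n\le CN|V|$,

$$N|S|\ge cN|V|\,t/\lambda\ge c\min\{N|V|,\ a^2/h^2\}\ge c\min\{C_1,C_3^2\}L.$$

Neither c nor the bound on the number of facets of S depends on $C_1$ or $C_3$. When these two constants are large, Lemma 1 is contradicted. This proves the claim.

[III] If there are thin cells, let j maximize $a_j^2/h_j$ among them. The neighbor i found above has $a_i/h_i\ge A$ and $a_i^2/h_i\ge2a_j^2/h_j$. It cannot be thin, so $a_i<a_*$, and hence $a_j<a_*/c_1$. Since $\rho^d\le|V_j|\le Ch_ja_j^{d-1}$, we obtain $a_j^2/h_j\le C\rho L^{d+1}$. Every thin cell therefore has diameter at most $C\rho L^{d+1}<N^{-1/d}L^{d+2}$.

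Thus each cell in the statement is large and has $h_j>a_j/A$. It contains $Q\cap B(z_j,a_j/2A)$, and so it contains some ball of radius $ca_j/A$. By Lemma 2(ii), every supporting hyperplane of $V_j$ is then at distance at least $ca_j/A$ from $z_j$. ∎

By convexity, the cells in Theorem 1 also satisfy

$$cL^{-(d-1)/2}a_j^d\le|V_j|\le Ca_j^d.\tag{2.4}$$

## 3. ASYMPTOTIC SUMS OF SQUARES OF THE LOCALLY OPTIMAL CLUSTERS

This section compares clusters in different parts of the cube. Lemma 3 shows that the means are nearly population centroids. Lemmas 4 and 5 deduce that the squared error cannot be distributed very unevenly, and Theorem 2 follows. Put

$$\delta=N^{-1/d}L^{d+3},\qquad g_j=\int_{V_j}(x-z_j)f(x)\,dx .$$

**Lemma 3:** For every j,

$$|g_j|\le Ca_j|V_j|^{1/2}\delta^{d/2},\qquad|g_j|\le C\delta|V_j|,\qquad|n_j/N-F(V_j)|\le C(|V_j|^{1/2}\delta^{d/2}+\delta^d).$$

**Proof:** If $a_j<\delta$, use $|g_j|\le Ca_j|V_j|$, $|V_j|\le C\delta^d$ and Lemma 2(i).

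Let $a_j\ge\delta$. A cell $V_i$ touching $V_j$ has $|z_i-z_j|\le2a_j$ and $a_i\ge h_j/2\ge ca_jL^{-1/2}$. Theorem 1 applies to it and gives $h_i\ge ca_j/L$. By packing, $V_j$ has at most $CL^d$ facets. Also $N|V_j|\ge L^{d+1}$ by (2.4). Hence Lemma 1 gives

$$|F_N(S)-F(S)|\le C(|V_j|L^{d+1}/N)^{1/2}$$

for $S=V_j$, and for its intersection with any half-space.

Now $\int_{V_j}(x-z_j)\,dF_N=0$. Integrating the last bound over the level sets of each coordinate gives $|g_j|\le Ca_j(|V_j|L^{d+1}/N)^{1/2}$. The first and third claims follow. By (2.4), the same estimate gives $|g_j|/|V_j|\le Ca_j^{1-d/2}\delta^{d/2}\le C\delta$. ∎

Extend f, the means, the cells and the $g_j$ to $\mathbb R^d$ by repeated reflection in the faces of Q. Let Z be the extended set of means. Folding $\mathbb R^d$ onto Q does not increase distances, so on each extended cell its own mean is a nearest point of Z. Write $\pi=\pi(x)$ for this point, and define

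$$q(x)=|x-\pi(x)|^2,\qquad P(S)=\int_Sq\,dx,\qquad D=P(Q),\qquad\nu(S)=\sum_{z_j\in S}|g_j|.$$

The function $\sqrt q$ is 1-Lipschitz and is at most $\sqrt d$.

Fix $z\in Z$ and take it as the origin. Put

$$u(x)=|x|^2-q(x)=\max_{y\in Z}(2x\cdot y-|y|^2),\qquad\psi(x)=\pi\cdot(x-\pi).$$

Then u is convex, $0\le u\le|x|^2$, $u=|\pi|^2+2\psi$, and $\nabla u=2\pi$ almost everywhere. The convex set $K(s)=\{u\le s^2\}$ contains $B(0,s)$. Its radius $R(s)=\max_{K(s)}|x|$ is at most $s+\sqrt d$. Define

$$U=(s^2-u)_+,\qquad U_0=(s^2-|x|^2)_+,\qquad\tilde U=(s^2-|\pi|^2)_+,$$

$$M(s)=\int(U^2-U_0^2)f\,dx,\qquad G(s)=4\int\psi\,(\tilde U-U)f\,dx .$$

A subscript z is attached to these quantities when the base point varies. Since $u-|\pi|^2=2\psi$, the integrand of G is nonnegative and nondecreasing in s. The next lemma says that, apart from error terms, $s^{-d-4}M(s)$ is nonincreasing.

**Lemma 4:** For every $z\in Z$ and $s>0$,

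$$cs^2P(B(z,s/2))\le M(s)\le C\min\{s^2P(K(s)),\ s^4|K(s)|\},\tag{3.1}$$

$$sM'(s)\le(d+4+CR(s))\,M(s)-G(s)+4s^3\nu(B(z,s)).\tag{3.2}$$

**Proof:** We have $0\le U-U_0\le q$, with $U-U_0=q$ on $B(0,s)$, and U vanishes outside $K(s)$. This gives (3.1).

Integrate $\operatorname{div}(xU^2f)$ over $\mathbb R^d$, using $x\cdot\nabla u=2u-2\psi$ and $s\,\partial_sU^2=4U^2+4uU$. The result is

$$s\frac{d}{ds}\int U^2f=(d+4)\int U^2f+4\int\psi Uf+\int U^2\,x\cdot\nabla f .$$

The same identity holds for $U_0$, without the term in $\psi$. Subtracting gives

$$sM'=(d+4)M-G+4\int\psi\tilde Uf+\int(U^2-U_0^2)\,x\cdot\nabla f .$$

The last integral is at most $CR(s)M$. Also $\int\psi\tilde Uf=\sum_j(s^2-|z_j|^2)_+\,z_j\cdot g_j\le s^3\nu(B(0,s))$. ∎

The next lemma uses an inequality of Serre (2018, Theorem 2.3). If $\Sigma$ is a smooth, compactly supported field of symmetric positive semidefinite $d\times d$ matrices, and Div is the row-wise divergence, then

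$$\int(\det\Sigma)^{1/(d-1)}\le C\Big(\int|\operatorname{Div}\Sigma|\Big)^{p},\qquad p=\frac d{d-1}.\tag{3.3}$$

**Lemma 5:** For every $y\in\mathbb R^d$ and $0<s\le4d$,

$$P(B(y,2s))\le CP(B(y,s))+Cs\,\nu(B(y,7s)),\tag{3.4}$$

$$s\,\|q\|_{L^p(B(y,s))}\le CP(B(y,4s))+Cs\,\nu(B(y,2s)).\tag{3.5}$$

**Proof:** If $\sqrt q\ge s/8$ somewhere in $B(y,s/2)$, then (3.4) follows from the Lipschitz property of $\sqrt q$. Otherwise choose $z\in Z$ within $s/8$ of y. On the sphere of radius $s/4$ about z we have $u_z>(s/8)^2$. By convexity $K_z(s/8)\subset B(y,s)$, so $M_z(s/8)\le Cs^2P(B(y,s))$. Integrating (3.2) gives

$$M_z(6s)\le CM_z(s/8)+Cs^3\nu(B(z,6s)).$$

Now (3.4) follows from the lower bound in (3.1).

Similarly, (3.5) follows from the Lipschitz property if $\sqrt q\ge s$ somewhere in $B(y,3s)$. Assume that this is not so. Define a positive semidefinite matrix-valued measure $\tau$ by

$$\tau(S)=\int f(x)\,(x-\pi)(x-\pi)^T\int_0^11_S(\pi+t(x-\pi))\,dt\,dx,$$

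and put $\sigma=qf\,\mathrm{Id}\,dx+2\tau$. For a smooth, compactly supported vector field $\phi$,

$$0=\int\operatorname{div}(qf\phi)=\int qf\operatorname{div}\phi+2\int f\,(x-\pi)\cdot\phi+\int q\,\phi\cdot\nabla f .$$

Express $\phi(x)-\phi(\pi)$ as an integral along the segment $[\pi,x]$. This gives

$$\int\nabla\phi:d\sigma=-\int q\,\phi\cdot\nabla f-2\sum_jg_j\cdot\phi(z_j).\tag{3.6}$$

Hence $|\operatorname{Div}\sigma|\le CP+2\nu$ as measures.

Along a segment $[\pi(x),x]$ the function $\sqrt q$ increases at unit rate. If the segment meets $B(y,2s)$, our assumption therefore forces $x\in B(y,3s)$. Thus $\operatorname{tr}\sigma(B(y,2s))\le CP(B(y,3s))$.

Take a smooth cutoff $\chi$ equal to one on $B(y,s)$ and supported in $B(y,2s)$, with $|\nabla\chi|\le C/s$. The total variation of $\operatorname{Div}(\chi\sigma)$ is at most $Cs^{-1}P(B(y,3s))+2\nu(B(y,2s))$. Also $\chi\sigma\ge\chi qf\,\mathrm{Id}\,dx$. Apply (3.3) to mollifications of $\chi\sigma$, and pass to the limit to obtain (3.5). ∎

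The *entropy* of a partition is $H=\sum_j(n_j/N)\log(N/n_j)$. It is at most $\log k$, with equality for clusters of equal size.

**Theorem 2:** Let f be positive and Lipschitz on $[0,1]^d$, $d\ge2$. There are constants $\gamma,\kappa>0$, depending on d and f, with the following property. With probability tending to one, (a) and (b) hold for every locally optimal k-partition with $2\le k\le N^{d/(d+2)}(\log N)^{-\kappa}$.

(a) Put $r=(WSS/N)^{1/2}$, and let $1\le t\le(\log N)^{1/\gamma}$. All but a fraction $Ct^{-\gamma}$ of the observations lie in clusters with

$$\frac rt\le a_j\le tr,\qquad\frac{c\,t^{-d-2}}{(\log N)^{(d-1)/2}}\le\frac{WSS_j}{Nr^{d+2}}\le Ct^{d+2}.$$

(b) The partition satisfies

$$WSS\le C(\log N)^{1-1/d}\,Ne^{-2H/d},$$

whereas every partition of the sample with entropy $H'\le\log k$ has sum of squares at least $cNe^{-2H'/d}$.

In particular, WSS is at most $C(\log N)^{1-1/d}$ times the minimum over partitions of entropy at most H. It is also at most $C(\log N)^{1-1/d}(ke^{-H})^{2/d}$ times the minimum over k-partitions.

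**Proof:** Part I bounds the volume on which q is small, by a stopping-time argument familiar from the theory of Muckenhoupt weights (Coifman and Fefferman 1974). Parts II and III deduce (a) and (b).

[I] We have $D\ge ck^{-2/d}$, because k balls of radius $ck^{-1/d}$ cover at most half of Q. By Lemmas 2(i) and 3 and the Cauchy–Schwarz inequality, $\nu(Q)\le C(k\delta^dD)^{1/2}$. Hence

$$\nu(Q)\le\xi D,\qquad\xi=CL^{(d(d+3)-\kappa)/2}.$$

Let I be a dyadic subcube of Q with side s and parent $\hat I$. Using (3.5) once and (3.4) a bounded number of times gives

$$P(\hat I)+s\|q\|_{L^p(I)}\le CP(I)+C\nu(I^*),\tag{3.7}$$

where $I^*$ is a concentric cube of side $Cs$.

Fix $v\in(0,1]$. Call I *noisy* if $\nu(I^*)>c_3vD|I|$, where $c_3$ is a small constant. By the weak-type maximal inequality, the union of the noisy cubes has volume at most $C\xi/v$.

Let $\theta$ be a small constant. For $i\ge1$, let $E_i$ be the union of the maximal dyadic cubes on which the average of q is less than $\theta^iD$. Suppose that $\theta^i\ge v$, and that I is such a maximal cube which is not noisy. The average over $\hat I$ is at least $\theta^iD$, so (3.7) gives

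$$P(I)\ge c\,\theta^iD|I|,\qquad\|q\|_{L^p(I)}\le C\theta^iD|I|^{1/p},$$

with constants independent of $\theta$. On the other hand, $P(I\cap E_{i+1})\le\theta^{i+1}D|I|$. For small $\theta$, Hölder's inequality therefore yields $|I\setminus E_{i+1}|\ge c|I|$. Summing over the maximal cubes,

$$|E_{i+1}|\le(1-c)|E_i|+C\xi/v\qquad(\theta^i\ge v).$$

Since $Q\cap\{q<vD\}\subset E_i$ when $\theta^i\ge v$, this set has volume at most $C(v^\gamma+\xi/v)$. Here $\gamma\in(0,1]$ does not depend on $\kappa$. Choose $\kappa$ so large that $\xi^{\gamma/2}\le1/L$. Applying the bound at $\max(v,\xi^{1/2})$ gives

$$|Q\cap\{q<vD\}|\le C(v^\gamma+1/L)\qquad\text{for all }v>0.\tag{3.8}$$

[II] Cells that are not large have $a_j\le\delta$, and $\delta^2=o(D)$. Lemma 2 therefore gives $r^2\asymp\sum_ja_j^2|V_j|\asymp D$.

It follows that the cells with $a_j>tr$ have total volume at most $Ct^{-2}$. By (3.8), those with $a_j<r/t$ have total volume at most $C(t^{-2\gamma}+1/L)$. By Lemma 2(i), these two families together hold a fraction at most $C(t^{-2\gamma}+1/L+kL/N)\le Ct^{-\gamma}$ of the observations.

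Since $r\ge cN^{-1/(d+2)}$, the remaining cells have $a_j\ge\delta$. Lemma 2(ii) and (2.4) now prove (a). They also show that these cells satisfy $n_j/N\ge cL^{-(d-1)/2}(r/t)^d$.

[III] Let Y be the value of $\log(N/n_j)$ for the cluster of a uniformly chosen observation, so that $EY=H$ and $Y\le L$. Put $H_0=\log(CL^{(d-1)/2}r^{-d})\ge0$. Part II gives

$$\Pr\{Y>H_0+d\log t\}\le Ct^{-\gamma}\qquad(1\le t\le L^{1/\gamma}).$$

Integrating this bound, and using $Y\le L$ beyond its range, gives $H\le H_0+C$. This is the upper bound in (b).

For the lower bound we use Shannon's rate-distortion argument. Consider any partition with entropy $H'$ and sum of squares $Nr'^2$. Let J be the label of a uniformly chosen observation. Let X be that observation plus an independent uniform point of $[0,\rho]^d$.

By Lemma 1 the density of X is at most C, so its differential entropy is at least $-C$. Its conditional differential entropy given J is at most $\frac d2\log(C(r'^2+\rho^2))$, because the normal law maximizes entropy for a given second moment. The difference of these two entropies is at most $H'$. Thus $r'^2+\rho^2\ge ce^{-2H'/d}$. Since $\rho^2=o(k^{-2/d})$, the result follows. ∎

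## 4. ASYMPTOTIC DIAMETERS OF THE LOCALLY OPTIMAL CLUSTERS

Theorem 2 leaves open the possibility that a few clusters fill most of the cube while the others crowd into a small set. We now show that such a set must behave as if its dimension were at most $d-2$, which limits the number of clusters it can hold. The plan follows the quantitative stratification method of Cheeger and Naber (2013), with Lemma 4 as the monotonicity formula.

In the three lemmas below, $0<\alpha<1/(4d)$ is fixed, and we suppose that

$$D\ge N^{-\alpha}.\tag{4.1}$$

The constants do not depend on $\alpha$, although the required size of N does. Put $b_0=N^{2\alpha}\delta$ and let $b_0\le b\le1/L$. Let $Z_b$ be the set of means in Q whose cells have diameter at most b. Put $\Gamma_z=G_z/M_z$, and let $a_z(s)$ be the largest diameter of an extended cell whose mean lies in $B(z,s)$.

Lemma 6 shows that $\Gamma_z$ is small at most scales. Lemmas 7 and 8 describe the geometry at those scales.

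**Lemma 6:** Assume (4.1). For $z\in Z_b$ and $b\le s\le2\sqrt d$,

$$a_z(s)\le CsL^{1/2},\qquad R_z(s)\le2s+2a_z(s),\tag{4.2}$$

$$s^3\nu(B(z,s))\le N^{-2\alpha}L^Cs^{d+4},\qquad M_z(s)\ge N^{-\alpha}L^{-C}s^{d+4}.\tag{4.3}$$

Within this range of scales, $\Gamma_z(s)\le C\Gamma_z(s')$ whenever $s\le s'\le2s$. Moreover,

$$\int_b^{2\sqrt d}\Gamma_z(s)\,\frac{ds}s\le2\alpha L.\tag{4.4}$$

**Proof:** Take $z=0$. Its own cell has diameter at most s. Any other cell with mean in $B(0,s)$ omits the origin, so Theorem 1 and $s\ge\delta$ give the first bound in (4.2).

If $x\in K(s)$, then $B(x/2,s/2)\subset K(s)$ by convexity. Since $0\le u\le s^2$ on this ball, the subgradient $2\pi(x/2)$ has length at most $2s$. Hence $|x|/2\le s+a_z(s)$, which is the second bound. Next, Lemma 3 gives $\nu(B(0,s))\le C\delta(s+a_z(s))^d$. This proves the first bound in (4.3).

Put $\Theta(s)=s^{-d-4}M(s)$. By (3.2),

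$$s\Theta'\le(CR(s)-\Gamma(s))\,\Theta+N^{-2\alpha}L^C.\tag{4.5}$$

Since $R(s)\le C\min(1,sL^{1/2})$, the integral of $R(s)\,ds/s$ over our range is at most $C\log L$. Also $\Theta(2\sqrt d)\ge cD$ by (3.1). Gronwall's inequality gives

$$cN^{-\alpha}\le L^C\big(\Theta(s)+N^{-2\alpha}\big),$$

which proves the second bound in (4.3).

The last term of (4.5) is therefore at most $N^{-\alpha}L^C\Theta$. In particular $sM'\le CM$. Since G is nondecreasing, the comparison of $\Gamma(s)$ with $\Gamma(s')$ follows.

Finally, $\Theta(b)\le CL^{d/2}$ by (3.1) and (4.2). Divide (4.5) by $\Theta$ and integrate. The left side of (4.4) is then at most $\alpha L+C\log L$. ∎

**Lemma 7:** Assume (4.1). There are constants $c_4,C_4$ such that, for $z\in Z_b$ and $b\le s\le1/L$, the inequality $\Gamma_z(s)<c_4$ implies $R_z(s)\le C_4s$.

**Proof:** Take $z=0$ and put $a=a_z(s)$. By (4.2), it suffices to show that $\Gamma(s)\ge c$ when $a/s$ exceeds a large constant.

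Choose a cell with mean $z_*\in B(0,s)$ that contains a point $x_*$ with $|x_*-z_*|\ge a/2$. This cell is large. Let e be the unit vector along $x_*-z_*$. For $y\in Z$, apply Lemma 2(ii) to the affine function $|x-y|^2-|x-z_*|^2$. It gives $|e\cdot(y-z_*)|\le C|y-z_*|^2/a$. Using this also for $y=0$, we find

$$|e\cdot y|\le C(s^2+|y|^2)/a\qquad(y\in Z).\tag{4.6}$$

Let $S=K(s)\cup\{|\pi|\le s\}$ and $J=s^4|K(s)|$. On $\{|\pi|\le s\}$ we have $u\le Cs^2$, by Lemma 2(ii) for large cells and by $a_j\le\delta\le s$ for the others. Since u is convex and $u(0)=0$, it follows that $S\subset CK(s)$, so $s^4|S|\le CJ$. Convexity also gives $u\le s^2/2$ on $K(s)/2$, so $\int U^2f\ge cJ$.

On S we have $|x|\le4a$ and $|\pi|^2\le s^2+2|\psi|$. Hence (4.6) gives

$$|(e\cdot x)(e\cdot\pi)|\le C(s^2+|\psi|)\quad\text{on }S.\tag{4.7}$$

Now integrate the divergence of $(e\cdot x)U^2f\,e$. The term containing $\nabla f$ is at most $Ca\int U^2f$ in absolute value, and $a\le CL^{-1/2}$ by (4.2). Therefore

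$$cJ\le\int U\,(e\cdot x)(e\cdot\pi)f .\tag{4.8}$$

If U is replaced by $\tilde U$, the right side becomes

$$\sum_j(s^2-|z_j|^2)_+\big[(e\cdot z_j)^2\textstyle\int_{V_j}f+(e\cdot z_j)(e\cdot g_j)\big].$$

By (4.6) and $|g_j|\le Cs|V_j|$, this sum is at most $CJs/a$.

It remains to bound the error of the replacement. Since $|U-\tilde U|\le2|\psi|$, we have $\int(U-\tilde U)^2\le CG$. By (4.7) and the Cauchy–Schwarz inequality, the error is at most

$$C\int_S|U-\tilde U|(s^2+|\psi|)\le C(GJ)^{1/2}+CG.$$

Thus (4.8) gives $cJ\le CJs/a+C(GJ)^{1/2}+CG$. When $a/s$ is large this forces $G\ge cJ$, and $J\ge cM$ by (3.1). ∎

**Lemma 8:** Assume (4.1). There is a constant T, and for each $\theta\in(0,1/2]$ a number $\eta=\eta(\theta,d,f)>0$, with the following property. Let $b\le s\le1/(TL)$. In any ball of radius s, the points $z\in Z_b$ with $\Gamma_z(Ts)\le\eta$ lie within distance $\theta s$ of an affine subspace of dimension $d-2$.

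**Proof:** Put $t=2C_4+2$ and $T=2t+4$. If the conclusion fails, we can choose such points $y_0,\dots,y_{d-1}$, each after the first being more than $\theta s$ from the affine hull of its predecessors. Take coordinates $x=(x',x_d)$ in which $y_0=0$ and all these points lie in the hyperplane $x_d=0$.

For small $\eta$, Lemma 6 gives $\Gamma_{y_0}(2s)\le C\eta<c_4$. By Lemma 7, the ball $B'$ of radius s centered at $(0,ts)$ is disjoint from $K_{y_0}(2s)$. For $x\in B'$ we therefore have

$$4s^2<2x\cdot\pi-|\pi|^2\le|x'|^2+2x_d\pi_d\le s^2+2x_d\pi_d .$$

Thus $\pi_d\ge s/(t+1)$. Also $|\pi|\le2|x|\le2(t+1)s$. So the d vectors $\pi-y_i$ have lengths at most $Ts$, and their determinant is at least $c\theta^{d-1}s^d$ in absolute value. Since $\psi_{y_i}=(\pi-y_i)\cdot(x-\pi)$, it follows that

$$\sum_i\psi_{y_i}^2\ge c(\theta)s^2q\quad\text{on }B'.$$

On $B'$ both $|x-y_i|$ and $|\pi-y_i|$ are at most $Ts$, so the integrand of $G_{y_i}(Ts)$ equals $8\psi_{y_i}^2f$ there. Hence

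$$\sum_iG_{y_i}(Ts)\ge c(\theta)s^2P(B').$$

In the other direction, Lemma 7, (3.1), and a bounded number of applications of (3.4) give

$$M_{y_i}(Ts)\le Cs^2P(B(y_i,C_4Ts))\le Cs^2P(B')+Cs^3\nu(B(y_i,Cs)).$$

The last term is $o(M_{y_i}(Ts))$ by (4.3). We conclude that $\sum_i\Gamma_{y_i}(Ts)\ge c(\theta)$, which is impossible for small $\eta$. ∎

The *k-means histogram* is the density $\hat f$ that equals $n_j/(N|V_j|)$ on $V_j$.

**Theorem 3:** Let f be positive and Lipschitz on $[0,1]^d$, $d\ge2$, and let $\varepsilon>0$. There is $\beta=\beta(\varepsilon,d,f)>0$ such that, with probability tending to one, every locally optimal k-partition with $k\ge N^{1-2/d+\varepsilon}$ satisfies

$$\max_{1\le j\le k}a_j\le N^{-\beta}.$$

Those which also have $k\le N^{1-\varepsilon}$ satisfy $\int_Q|\hat f-f|\le N^{-\beta}$.

**Proof:** Parts I and II show that, for a suitable $\alpha$, (4.1) allows too few clusters. Part III draws the conclusions.

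[I] Assume (4.1). Put $s_i=\theta^i/(TL)$, let $b_0\le b\le s_0$, and define n by $s_{n+1}<b\le s_n$. Call $i\in\{0,\dots,n\}$ *bad* for $z\in Z_b$ if $\Gamma_z(Ts_i)>\eta$. By Lemma 6, a bad index makes the interval $[Ts_i,2Ts_i]$ contribute at least $c\eta$ to the integral (4.4). So each z has at most $C\alpha L/\eta$ bad indices.

Divide $Z_b$ into at most $2^{n+1}$ groups according to the set of bad indices. Consider the points of one group that lie in a ball of radius $s_i$. They can always be covered by $C\theta^{-d}$ balls of radius $s_{i+1}$. If i is not bad for the group, Lemma 8 shows that $C\theta^{-(d-2)}$ such balls suffice. Starting from $CL^d$ balls of radius $s_0$, we cover $Z_b$ by at most

$$CL^d\,(2C)^{n+1}\,\theta^{-(d-2)(n+1)}\,\theta^{-C\alpha L/\eta}$$

balls of radius b.

Here $\theta^{-n}\le1/b\le N^{1/d}$. First choose $\theta$ so small that $(2C)^n\le N^{\varepsilon/4}$; this fixes $\eta$. Then choose $\alpha$ so small that $\theta^{-C\alpha L/\eta}\le N^{\varepsilon/4}$ and $2\alpha d\le\varepsilon/4$. The number of balls is now at most $L^CN^{1-2/d+\varepsilon/2}$.

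[II] Apply this covering to each of the at most $CL$ values $b=2^ib_0\le s_0$. The clusters fall into three classes.

- By Lemma 1, a ball of radius $b_0$ contains the means of at most $CNb_0^d\le L^CN^{\varepsilon/4}$ clusters with $a_j\le b_0$, since each of them has an observation in the doubled ball.
- By Theorem 1, a ball of radius $b\ge2b_0$ contains the means of at most $CL^{d/2}$ clusters with $b/2<a_j\le b$.
- By Theorem 1, at most $L^C$ clusters have $a_j>s_0/2$.

Hence $k\le L^CN^{1-2/d+3\varepsilon/4}$, contrary to the hypothesis. So $D<N^{-\alpha}$.

[III] The function $\sqrt q$ is 1-Lipschitz and reaches $a_j/2$ on $V_j$. Therefore $D\ge ca_j^{d+2}$ for every j, which proves the first assertion. By Lemma 3 and the Cauchy–Schwarz inequality,

$$\int_Q|\hat f-f|\le C\max_ja_j+\sum_j|n_j/N-F(V_j)|\le C\big\{\max_ja_j+(k\delta^d)^{1/2}+k\delta^d\big\}.$$

The second assertion follows after decreasing $\beta$. ∎

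## 5. DISCUSSION

For positive Lipschitz densities on a cube, the transfer criterion places strong restrictions on every sample partition that satisfies it. It prevents elongated cells, except possibly near the scale of the spacing between observations. In the range of Theorem 2, any local optimum with $H\ge\log k-O(1)$ is within a factor $O((\log N)^{1-1/d})$ of the best k-partition, and this condition can be checked from the cluster sizes. Theorem 3 justifies the use of the cells as histogram bins without a global optimization. For small $\varepsilon$ its range includes $k\asymp N^{d/(d+2)}$, the usual number of bins for a Lipschitz density.

The gap in (2.1) is essential to the proof of Theorem 1. Nothing is asserted here about partitions that are only fixed points of Lloyd's algorithm.

The results are less precise than the univariate ones in three respects.

First, they give orders of magnitude, and the logarithmic factors have not been shown to be necessary. Formally, if the averaged scatter matrices of small clusters were multiples of the identity, (3.6) would make the density of squared error proportional to $f^{d/(d+2)}$. This isotropy is automatic when $d=1$, but it has not been proved for local optima in higher dimensions.

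Second, Theorem 2 involves $e^H$ in place of k. It does not exclude a partition that spends most of its clusters on a small fraction of the observations.

Third, Theorem 3 does not cover $k\le N^{1-2/d+o(1)}$. For $d\ge3$, extending it to every polynomial k would require ruling out a concentration of small cells along a set of codimension two or more.
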